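# A DOUBLY EXPONENTIAL SMOOTHNESS THRESHOLD FOR PROTO-DERIVATIVES OF ONE-PARAMETER MAX FUNCTIONS OF BOUNDED TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max of finitely many $\mathcal C^2$ functions on $\mathbb R^n$ has a proto-differentiable subgradient mapping. This paper asks what must replace $\mathcal C^2$ when the index runs over finitely many compact intervals. The gradients are assumed to trace a curve of type at most $n$, as they do if they are polynomial of degree at most $n$ in the index. Nothing is assumed about the set of active indices or the order of contact there. A finite order of smoothness then suffices, but the least such order $k(n)$ exceeds $2^{2^{n-1}}$ for $n\ge2$, and $\log_2\log_2k(n)=n+O(\log n)$. The lower bound comes from maxima of affine functions. Even for polynomial data, the proto-derivative can depend on a derivative of order $2^{2^{n-1}}+1$. Without a type condition, or with a two-dimensional index set, $\mathcal C^\infty$ data are not enough.

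**Keywords.** Proto-derivatives, second-order epi-derivatives, max functions, semi-infinite programming, curve selection.

*Mathematics Subject Classification.* Primary 49J52, 90C34; Secondary 90C31, 14P10.

## 1. Introduction

The subgradient mapping $\partial f$ of a function $f$ on $\mathbb R^n$ is *proto-differentiable* [1] at $\bar x$ for $v\in\partial f(\bar x)$ if the sets $[\operatorname{gph}\partial f-(\bar x,v)]/t$ converge as $t\searrow0$. Their limit is the graph of the *proto-derivative* $(\partial f)'_{\bar x,v}$, which describes to first order how stationary points respond to linear perturbations of $f$.

Poliquin and Rockafellar [2], building on [3], showed that this limit always exists for the max of finitely many $\mathcal C^2$ functions. They expressed it through the gradients and Hessians of the active functions. We ask how far the finiteness assumption can be relaxed. Consider
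$$f(x)=\max_{\tau\in T}\varphi(x,\tau),\tag{1.1}$$
where $T\subset\mathbb R$ is a finite union of compact intervals, possibly single points, and $\varphi$ is of class $\mathcal C^k$, $k\ge2$, on a neighborhood of $\mathbb R^n\times T$. Let $T(x)$ be the set of indices attaining the maximum. By [4, Theorem 10.31],
$$\partial f(x)=\operatorname{co}\{\nabla_x\varphi(x,\tau)\mid\tau\in T(x)\}.$$

Smoothness in $\tau$ means little if the parameterization may slow down to infinite order. To exclude this, put $a(\tau)=\nabla_x\varphi(\bar x,\tau)$. For $1\le r<k$, say that the family has *type at most $r$* at $\bar x$ if, for each $\bar\tau\in T(\bar x)$,
$$a(\tau)-a(\bar\tau)\in\operatorname{span}\{a'(\bar\tau),\dots,a^{(r)}(\bar\tau)\}\quad\text{for all }\tau\in T\text{ near }\bar\tau.\tag{1.2}$$
This holds if these derivatives span $\mathbb R^n$, or if $a$ is a polynomial of degree at most $r$ on each interval. It does not restrict $\varphi(\bar x,\cdot)$, so $T(\bar x)$ may be a Cantor set, for instance.

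Let $k(n)$ be the least $k>n$ such that, for every $T$ and every $\mathcal C^k$ family of type at most $n$ at $\bar x$, the mapping $\partial f$ is proto-differentiable at $\bar x$ for all $v\in\partial f(\bar x)$. We prove that $k(n)$ is finite and that
$$k(n)>2^{2^{n-1}}\quad(n\ge2),\qquad \log_2\log_2k(n)=n+O(\log n).\tag{1.3}$$
Thus two derivatives suffice for a finite index set in every dimension, while for a one-parameter family in $\mathbb R^5$ even $65536$ do not.

The negative results rest on three examples. All use the function
$$\gamma_*(\tau)=2+\sin\log\log(e/\tau),\qquad0<\tau\le1.$$
It takes the values $1$ and $3$ arbitrarily near $0$, and $\gamma_*^{(j)}(\tau)=O(\tau^{-j})$. Moreover $\gamma_*(s\tau)-\gamma_*(\tau)\to0$ as $\tau\searrow0$, uniformly for $s$ in compact subsets of $(0,\infty)$. Products of $\gamma_*(\tau)$ with positive powers of $\tau$ are taken to be $0$ for $\tau\le0$.

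**Example 1.** *Let $n\ge2$, $q_i=2^{2^{i-1}}$ and $q=q_n$. For $i<n$ put $d_i=q_i+1$ and $\gamma_i\equiv1$. Put $d_n=q$ and $\gamma_n=\gamma$, where $\gamma$ is either $\gamma_*$ or a constant in $[1,3]$. Define*
$$\psi_i(x,\tau)=x_i\tau+\tau^2R_i(x,\tau)-\gamma_i(\tau)\tau^{d_i}.$$
*Here $R_i$ is the polynomial in $\tau$ whose successive coefficients are the coordinates $x_j$ with $j\notin\{i-1,i\}$. Let $T$ consist of $n$ disjoint copies of $[0,1]$, on which $\varphi$ is given by*
$$\varphi_1=\psi_1,\qquad\varphi_i=\tau\,(\psi_i-x_{i-1})\quad(i=2,\dots,n).\tag{1.4}$$

Each $\varphi_i$ is affine in $x$, and $\nabla_x\varphi_i$ is a signed permutation of $(\tau,\tau^2,\dots,\tau^n)$. Both sufficient conditions for type at most $n$ therefore hold at every index. The family is polynomial when $\gamma$ is constant. When $\gamma=\gamma_*$ it is $\mathcal C^q$, with locally Lipschitz derivatives of order $q$. The function $f$ is convex and nonnegative, with $f(0)=0$. Only the $n$ left endpoints are active at $0$, so $\partial f(0)=\{0\}$.

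**Example 2.** *Let $n=1$, $T=[-1,1]$ and $\varphi(x,\tau)=xE(\tau)-F(\tau)$, where $E(\tau)=\exp(-1/\tau^2)$, $F=\gamma_*(E)E^2$, and $E(0)=F(0)=0$.*

Since $\gamma_*(E(\tau))=2+\sin\log(1+\tau^{-2})$, this family is $\mathcal C^\infty$. At $\bar x=0$ it violates (1.2) for every $r$.

**Example 3.** *Let $n=2$, take the square $[-1,1]^2$ as the index set in (1.1), and let*
$$\varphi(x,\tau)=\langle x,\tau\rangle-\big(\tau_2-E(\tau_1)\big)^2-F(\tau_1).$$

This family is also $\mathcal C^\infty$. Its gradient mapping $a(\tau)=\tau$ is the identity, and $\tau=0$ is the only active index at $\bar x=0$.

We work with the second-order quotients
$$\Delta_tf(\xi)=\big[f(\bar x+t\xi)-f(\bar x)-t\langle v,\xi\rangle\big]\big/\tfrac12t^2.$$
The function $f$ is *twice epi-differentiable* at $\bar x$ for $v$ if they epi-converge as $t\searrow0$ to a proper function $f''_{\bar x,v}$. For a closed proper convex function, Rockafellar [5] proved that this is equivalent to proto-differentiability of $\partial f$ at $\bar x$ for $v$, and that
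$$(\partial f)'_{\bar x,v}=\partial\big(\tfrac12f''_{\bar x,v}\big).\tag{1.5}$$
Both properties are local and unaffected by adding a quadratic function. The equivalence therefore applies to (1.1), which becomes convex near $\bar x$ when a large multiple of $|x|^2$ is added.

## 2. Smoothness Bounds

We begin with the general existence theorem. Its proof needs a form of curve selection in which the degree in each variable is counted separately.

We use standard facts about semialgebraic sets [6]: semialgebraic selections exist, a polynomial has finitely many critical values, and a semialgebraic function of $t>0$ either vanishes near $0$ or is asymptotic to $ct^\mu$ with $c\ne0$. We also use Bézout's inequality [7]: the intersection of two irreducible complex affine varieties $X$ and $Y$ has at most $\deg X\cdot\deg Y$ irreducible components.

**Proposition 1.** *Let $G(t,w)$ be a real polynomial on $\mathbb R\times\mathbb R^M$ of degree at most $D_i\ge1$ in $w_i$, and put $D=(M+1)!\,D_1\cdots D_M$. Suppose that $t_\nu\searrow0$, $w^\nu\to0$ and $\limsup_\nu G(t_\nu,w^\nu)/t_\nu^2<L$. Then there is a semialgebraic arc $w(t)$, defined for all small $t>0$, with*
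$$G(t,w(t))\le Lt^2,\qquad|w(t)|^2=O(t^{1/D}).$$

**Proof.** Consider the set of pairs $(t,c)$, $t>0$, for which $ct^2$ is a critical value of $G(t,\cdot)$. It is semialgebraic and finite over each $t$, so it has dimension at most one. Hence it is finite over all but finitely many $c$. After decreasing $L$ slightly, we may assume that for all small $t$ the polynomial $Q(t,\cdot)=G(t,\cdot)-Lt^2$ has $0$ as a regular value.

The set $\{w\mid Q(t,w)\le0\}$ is nonempty for $t=t_\nu$ with $\nu$ large, and hence for all small $t>0$. Select semialgebraically a point $w(t)$ of least norm in it, and put $\rho(t)=|w(t)|^2$. Then $\rho(t_\nu)\to0$. If $\rho$ vanishes near $0$ we are done. Otherwise $\rho(t)\sim ct^\mu$ with $c,\mu>0$, and for some multiplier $\lambda$ the point $w(t)$ solves
$$Q(t,w)=0,\qquad w=\lambda\nabla_wQ(t,w).\tag{2.1}$$

For $t\in\mathbb C$, let $V_t\subset\mathbb C^{M+1}$ be the set of solutions $(w,\lambda)$ of (2.1). The monomials of degree at most $D_i$ in $w_i$ and at most $1$ in $\lambda$ embed $\mathbb C^{M+1}$ as an affine Segre–Veronese variety of degree $D$. Under this embedding $V_t$ is a section by an affine subspace, so it has at most $D$ irreducible components. On each component $\sum w_i^2$ is constant, because its differential $2\lambda\,dQ$ vanishes along the smooth part.

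The constructible set $\{(t,\sum w_i^2)\mid(w,\lambda)\in V_t\}\subset\mathbb C^2$ thus has at most $D$ points over each $t$. Up to finitely many points it is a curve $R(t,\rho)=0$ with $R$ squarefree. Counting points over a generic $t$ gives $\deg_\rho R\le D$.

Since $R(t,\rho(t))=0$ for small $t$, two distinct monomials $t^i\rho^j$ and $t^{i'}\rho^{j'}$ of $R$ have the same order in $t$. Hence $\mu=|i-i'|/|j-j'|\ge1/D$. □

For the statement of the theorem, put
$$\Gamma=\Gamma(n,r)=2^{(n+1)(n+4)+1}\,(n^2+3n+3)!\;r^{n+1}.\tag{2.2}$$

**Theorem 1.** *In (1.1), let $T\subset\mathbb R$ be a finite union of compact intervals. Suppose the family has type at most $r$ at $\bar x$ and is of class $\mathcal C^k$ with $k\ge\Gamma^{2^n}$. Then for every $v\in\partial f(\bar x)$, the function $f$ is twice epi-differentiable and $\partial f$ is proto-differentiable at $\bar x$ for $v$.*

*If two such families on $T$ have the same active set at $\bar x$, and the same derivatives of orders $0,\dots,k$ on $\{\bar x\}\times T(\bar x)$, then their proto-derivatives at $\bar x$ agree.*

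**Proof.** After translating and adding a quadratic function of $x$, we may assume that $\bar x=0$, $v=0$, $f(0)=0$, and that all eigenvalues of $H(\tau)=\nabla^2_{xx}\varphi(0,\tau)$ are at least $1$ on $T$. Put $b(\tau)=-\varphi(0,\tau)\ge0$ and
$$f_0(x)=\max_{\tau\in T}\big\{-b(\tau)+\langle a(\tau),x\rangle+\tfrac12\langle x,H(\tau)x\rangle\big\}.$$
Then $f-f_0=o(|x|^2)$, so it suffices to show that $\Delta_tf_0$ epi-converges to a proper function.

Let $h$ be the conjugate of $f_0$. Since $f_0(0)=0$ and $f_0\ge\frac12|\cdot|^2$, we have $0\le h\le\frac12|\cdot|^2$. The conjugate of $\frac12\Delta_tf_0$ is $z\mapsto h(tz)/t^2$. Finite convex functions that converge pointwise to a finite function also epi-converge, and then so do their conjugates [4, Theorems 7.17 and 11.34]. It is therefore enough to fix $z$ and prove that
$$\limsup_{t\searrow0}h(tz)/t^2\le\ell:=\liminf_{t\searrow0}h(tz)/t^2.\tag{2.3}$$

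*Step 1: a minimizing sequence.* For finitely many points $\tau_j\in T$ and weights $y_j\ge0$ with sum $1$, we have
$$h(tz)\le\sum_jy_jb(\tau_j)+\tfrac12\Big\langle p,\Big(\sum_jy_jH(\tau_j)\Big)^{-1}p\Big\rangle,\qquad p=tz-\sum_jy_ja(\tau_j).\tag{2.4}$$
Indeed, the right side is the value at $tz$ of the conjugate of the corresponding average of the quadratics defining $f_0$. Equality holds for some choice of $n+1$ points and weights. To see this, take $x$ with $tz\in\partial f_0(x)$ and apply Carathéodory's theorem to the gradients active at $x$.

Make such choices $(y_j^\nu,\tau_j^\nu)$, $j=0,\dots,n$, along a sequence $t_\nu\searrow0$ realizing $\ell$. We may assume that they converge to $(\bar y_j,\bar\tau_j)$. Both terms on the right of (2.4) are $O(t_\nu^2)$, so $p=O(t_\nu)$.

If $b(\bar\tau_j)>0$, then $y_j^\nu=O(t_\nu^2)$. Moving $\tau_j^\nu$ to a fixed point of $T(0)$ then increases the right side of (2.4) by at most $o(t_\nu^2)$. We may thus assume that every $\bar\tau_j$ lies in $T(0)$. With $\bar H=\sum\bar y_jH(\bar\tau_j)$ and $\|p\|^2=\langle p,\bar H^{-1}p\rangle$, we obtain
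$$\sum_jy_j^\nu b(\tau_j^\nu)+\tfrac12\Big\|t_\nu z-\sum_jy_j^\nu a(\tau_j^\nu)\Big\|^2\le(\ell+o(1))\,t_\nu^2.\tag{2.5}$$

Along a subsequence, $\tau_j^\nu-\bar\tau_j$ has a constant sign $s_j\in\{-1,0,1\}$. Then $\bar\tau_j+s_j\sigma\in T$ for all small $\sigma\ge0$, and
$$a(\bar\tau_j+s_j\sigma)=a(\bar\tau_j)+\sum_{l=1}^{n_j}\sigma^{m_{jl}}\big(1+\omega_{jl}(\sigma)\big)c_{jl}.\tag{2.6}$$
Here $0\le n_j\le n$, $1\le m_{j1}<\dots<m_{jn_j}\le r$, and $\omega_{jl}(\sigma)\to0=\omega_{jl}(0)$ as $\sigma\searrow0$.

To obtain (2.6), run through the Taylor coefficients of the left side of orders $1,\dots,r$. Keep as the vectors $c_{jl}$ those outside the span of their predecessors, and let $m_{jl}$ be their orders. By (1.2) the increment of $a$ lies in their span, and by construction its $l$th coordinate begins with $\sigma^{m_{jl}}$.

*Step 2: a gap in the orders of contact.* Let $N_j$ be the order of vanishing of $\sigma\mapsto b(\bar\tau_j+s_j\sigma)$ at $0$, with $N_j=\infty$ if all derivatives through order $k$ vanish. For $I\subset\{0,\dots,n\}$ put $K=\Gamma\prod_{j\in I}N_j$.

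Start with $I=\emptyset$. As long as some $j\notin I$ has $N_j\le K$, add it to $I$. Each addition at most squares $K$, so $K\le\Gamma^{2^n}\le k$ whenever an index remains outside $I$. When the process stops, Taylor's theorem gives constants $\beta_j>0$ such that
$$b(\bar\tau_j+s_j\sigma)=\begin{cases}(1+o(1))\,\beta_j\sigma^{N_j}&\text{if }j\in I,\\ o(\sigma^K)&\text{if }j\notin I.\end{cases}\tag{2.7}$$

*Step 3: a polynomial relaxation.* We treat the errors $\omega_{jl}$ as free variables. Let $w$ consist of variables $\zeta_j,u_j,\varepsilon_{jl}$, of which there are at most $(n+1)(n+2)$. Put $y_j=(\sqrt{\bar y_j}+\zeta_j)^2$ and $\sigma_j=u_j^2$, and define
$$A_j=y_j\Big[a(\bar\tau_j)+\sum_l\sigma_j^{m_{jl}}(1+\varepsilon_{jl})c_{jl}\Big],\qquad A=\sum_jA_j,$$
$$B=\sum_{j\in I}y_j\beta_j\sigma_j^{N_j},\qquad G(t,w)=B+\tfrac12\|tz-A\|^2.$$
By (2.5)–(2.7) and $b\ge0$, there are points $w^\nu\to0$ with $\limsup G(t_\nu,w^\nu)/t_\nu^2\le\ell$.

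The polynomial $G$ has degree at most $4$ in $\zeta_j$ and at most $2$ in $\varepsilon_{jl}$. Its degree in $u_j$ is at most $4rN_j$ for $j\in I$, and at most $4r$ otherwise. By (2.2), the number $D$ in Proposition 1 is at most $K/2$.

Fix $L>\ell$, and regard all these quantities as functions of $t$ along the arc that the proposition provides. Then $\sigma_j(t)=O(t^{2/K})$. The points $\tau_j(t)=\bar\tau_j+s_j\sigma_j(t)$ lie in $T$, and (2.7) gives
$$b(\tau_j(t))=o(t^2)\quad\text{for }j\notin I.\tag{2.8}$$
The functions $A(t)/t$ and $B(t)/t^2$ are bounded and semialgebraic. They therefore have limits $\bar A$ and $\bar B\ge0$, and
$$\bar B+\tfrac12\|z-\bar A\|^2\le L.\tag{2.9}$$

*Step 4: return to the given family.* The variables $\varepsilon_{jl}(t)$ need not equal the true errors $\omega_{jl}(\sigma_j(t))$, and the resulting discrepancy in $A$ may be much larger than $t$. We remove it exactly by mixing several nearby values of $t$.

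Fix $\delta\in(0,1)$ and distinct numbers $\lambda_0,\dots,\lambda_n\in(1-\delta,1+\delta)$ with mean $1$. We claim that there are factors $\theta_{ji}(t)\to1$ such that
$$\sum_{i=0}^n\theta_{ji}(t)\,y_j(\lambda_it)\,a(\tau_j(\lambda_it))=\sum_{i=0}^nA_j(\lambda_it)\quad\text{for each }j.\tag{2.10}$$
If $y_j$ or $\sigma_j$ vanishes near $0$, take $\theta_{ji}=1$. Otherwise drop the subscript $j$ and write $y(t)\sim ct^\alpha$ and $\sigma(t)\sim c't^\mu$, with $c,c',\mu>0$. Set $m_0=0$ and $\omega_0=\varepsilon_0=0$. By (2.6), it suffices to solve the equations
$$\sum_i\theta_i\,y(\lambda_it)\sigma(\lambda_it)^{m_l}\big(1+\omega_l(\sigma(\lambda_it))\big)=\sum_iy(\lambda_it)\sigma(\lambda_it)^{m_l}\big(1+\varepsilon_l(\lambda_it)\big)$$
for $l=0,\dots,n_j$.

Divide the $l$th equation by $y(t)\sigma(t)^{m_l}$. The coefficient matrix then tends to $(\lambda_i^{\alpha+\mu m_l})_{l,i}$, and the right sides tend to its row sums. The first $n_j+1$ columns of this limit form a generalized Vandermonde matrix with distinct positive nodes and distinct exponents, which is nonsingular. Setting the remaining $\theta_i$ equal to $1$ and solving proves the claim.

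Now place the weight $\theta_{ji}(t)y_j(\lambda_it)/(n+1)$ at the point $\tau_j(\lambda_it)$. For small $t$ these weights are nonnegative, and their sum tends to $1$. Normalize them to have sum $1$. Then:

- the weighted average of $H$ tends to $\bar H$;
- the weighted average of $a$ is $t\bar A+o(t)$, by (2.10);
- the weighted average of $b$ is at most $(1+\delta)^2\bar Bt^2+o(t^2)$, by (2.7) and (2.8).

Hence (2.4) and (2.9) give $\limsup h(tz)/t^2\le(1+\delta)^2L$. Letting $\delta\searrow0$ and $L\searrow\ell$ proves (2.3).

For the last assertion, normalize both families in the same way. The second family satisfies (2.6) and (2.7) with the same exponents and coefficients, and it has the same matrices $H(\bar\tau_j)$. Step 4 therefore applies to it, and its limit in (2.3) is at most $\ell$. By symmetry the two limits agree for every $z$. Conjugacy and (1.5) finish the proof. □

**Corollary 1.** *Under the hypotheses of Theorem 1, let $C=\{x\mid\varphi(x,\tau)\le0\text{ for all }\tau\in T\}$. Suppose that $f(\bar x)=0$ and that the constraint qualification $0\notin\partial f(\bar x)$ holds. Then the normal cone mapping $N_C$ is proto-differentiable at $\bar x$ for every $v\in N_C(\bar x)$.*

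**Proof.** Near $\bar x$, all subgradients of $f$ have norm at least some $c>0$. There $N_C(x)$ equals $[0,\infty)\partial f(x)$ if $f(x)=0$, and $\{0\}$ if $f(x)<0$.

Take $\mu>(|v|+1)/c$ and put $g=\max\{0,\mu f\}$. Then $\partial g(x)$ is $\mu\partial f(x)$, $[0,\mu]\partial f(x)$ or $\{0\}$, according as $f(x)$ is positive, zero or negative. The graphs of $\partial g$ and $N_C$ thus coincide near $(\bar x,v)$. Theorem 1 applies to $g$, with one isolated point added to $T$. □

We turn to the examples, beginning with the lower bound.

**Theorem 2.** *In Example 1 with $\gamma=\gamma_*$, the function $f$ is not twice epi-differentiable, and $\partial f$ is not proto-differentiable, at $0$ for $v=0$. When $\gamma$ is constant, both properties hold, and*
$$f''_{0,0}(\xi^*)=c_n\gamma^{-2/q}\quad\text{for }\xi^*=(0,\dots,0,1),\tag{2.11}$$
*where $c_n>0$ depends only on $n$.*

**Proof.** Put $e_0=2$ and $e_i=(1-1/d_i)e_{i-1}$. Since $q_{i+1}=q_i^2$, induction gives $e_{i-1}=q_i/(q_i-1)$ for $i\le n$. The choice $d_n=q$ then yields
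$$2=e_0>e_1=\tfrac43>\dots>e_n=1.\tag{2.12}$$
The coordinate $x_i$ will be measured at scale $t^{e_i}$. The index on the $i$th interval will be measured at scale $t^{p_i}$, where $p_i=e_{i-1}-e_i=e_{i-1}/d_i$.

For $x=O(t)$ write $X_i=x_i/t^{e_i}$. Uniformly for $0\le s\le t^{-p_i}$, we have
$$t^{-e_{i-1}}\psi_i(x,st^{p_i})=X_is-\gamma_i(st^{p_i})s^{d_i}+O\big(t^{1+p_i-e_i}s^2\big).\tag{2.13}$$
The exponent $1+p_i-e_i$ is positive: it equals $1/(q_i+1)$ for $i<n$, and $1/(q-1)$ for $i=n$.

Let $t\searrow0$ along a sequence on which $\gamma(t^{p_n})$ has a constant value $\bar\gamma$. Put $\bar\gamma_n=\bar\gamma$, and $\bar\gamma_i=1$ for $i<n$. For $X>0$ define
$$\Lambda_i(X)=\max_{s\ge0}\{Xs-\bar\gamma_is^{d_i}\}=(d_i-1)\,\bar\gamma_i^{-1/(d_i-1)}(X/d_i)^{d_i/(d_i-1)}.$$
Let $X_n^*=1$ and $X_{i-1}^*=\Lambda_i(X_i^*)$. Because $\prod_{i<n}d_i/(d_i-1)=e_0/e_{n-1}=2(q-1)/q$, we get
$$2X_0^*=c_n\bar\gamma^{-2/q}$$
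with $c_n>0$ independent of $\bar\gamma$. We show that, along this sequence, both the lower and upper epi-limits of $\Delta_tf$ at $\xi^*$ equal $2X_0^*$.

For the upper estimate, take $X_n=1$ and choose constants $X_{i-1}>\Lambda_i(X_i)$ for $i=n,\dots,1$. This can be done with $X_0$ arbitrarily close to $X_0^*$. Put $x_i=X_it^{e_i}$ for $i=1,\dots,n$, so that $x/t\to\xi^*$ by (2.12).

Since $d_i\ge3$ and $\gamma_i\ge1$, the right side of (2.13) is negative for $s$ beyond a fixed bound. On bounded intervals it converges uniformly to $X_is-\bar\gamma_is^{d_i}$. For small $t$ in the sequence, it follows that
$$\max_{\tau\in[0,1]}\psi_i(x,\tau)\le X_{i-1}t^{e_{i-1}}\quad\text{for all }i.$$
By (1.4), this gives $\varphi_i(x,\cdot)\le0$ for $i\ge2$ and $\varphi_1(x,\cdot)\le X_0t^2$. Hence $f(x)\le X_0t^2$.

For the lower estimate, suppose that along a subsequence $x/t\to\xi^*$ and $f(x)\le\alpha t^2$. The numbers $X_i=x_i/t^{e_i}$ now vary with $t$, and $X_n\to1$. For $i\ge2$ and fixed $s>0$, the inequality $\varphi_i(x,st^{p_i})\le\alpha t^2$ gives
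$$X_{i-1}\ge X_is-\bar\gamma_is^{d_i}-\alpha s^{-1}t^{2-p_i-e_{i-1}}+o(1).$$
The term containing $\alpha$ tends to $0$, because $e_{i-1}\le\frac43$ and $p_i\le\frac13$. Take lower limits and then maximize over $s$. Descending induction gives $\liminf X_i\ge X_i^*$ for all $i\ge1$. In the same way, $\varphi_1(x,st^{p_1})\le\alpha t^2$ gives $\alpha\ge X_0^*$.

Both epi-limits at $\xi^*$ are therefore $c_n\bar\gamma^{-2/q}$. For $\gamma=\gamma_*$, there are sequences with $\bar\gamma=1$ and with $\bar\gamma=3$, so $\Delta_tf$ does not epi-converge. By [5], $\partial f$ is not proto-differentiable. For constant $\gamma$, Theorem 1 gives existence, and the computation gives (2.11). □

**Corollary 2.** *For $n\ge2$,*
$$2^{2^{n-1}}<k(n)\le\Gamma(n,n)^{2^n}.$$
*In particular (1.3) holds. Moreover, for polynomial families of type at most $n$, the active set and the derivatives of $\varphi$ on it through order $2^{2^{n-1}}$ do not determine the proto-derivative.*

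**Proof.** The bounds follow from Theorems 2 and 1, and $\log_2\Gamma(n,n)=O(n^2\log n)$.

Different constants $\gamma$ in Example 1 give the same active set and the same derivatives there through order $q$. By (2.11), their second epi-derivatives differ. These are closed proper convex functions vanishing at $0$, so their subgradient mappings differ too. Now use (1.5). □

In the plane, Example 1 reads
$$f(x)=\max_{0\le\tau\le1}\max\{x_1\tau+x_2\tau^2-\tau^3,\ -x_1\tau+x_2\tau^2-\gamma\tau^5\}.$$
When $x_2=t$, keeping the second family of size $O(t^2)$ forces $x_1$ to be at least of order $t^{4/3}$. The first family converts this into a value of order $x_1^{3/2}$, that is, $t^2$. For constant $\gamma$ the result is $f''_{0,0}(0,1)=1/(4\sqrt\gamma)$. A fifth derivative of the data thus enters a second derivative of $f$.

The lower bound also applies to constraint sets. In Example 1 with $\gamma=\gamma_*$, the set $C=\operatorname{epi}f\subset\mathbb R^{n+1}$ is defined by the linear inequalities
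$$(1+\tau^{n+1})\big(\varphi_i(x,\tau)-x_{n+1}\big)\le0.$$
This $\mathcal C^q$ family has type at most $n+1$ at the origin and satisfies the qualification in Corollary 1. Consider the second-order quotient of the indicator of $C$ for the normal $(0,-1)$. At $(\xi,\eta)$ it equals $2\eta/t$ if $t\eta\ge f(t\xi)$, and $\infty$ otherwise. Its epi-limits at $(\xi^*,0)$ are therefore the ones just computed, and $N_C$ is not proto-differentiable at $0$ for $(0,-1)$.

The phenomenon does not depend on endpoints or on having several intervals. Replace each $\varphi_i(x,\tau)$ by $\varphi_i(x,\tau^2)$ on $[-1,1]$, and interpolate smoothly between these intervals while keeping $\varphi(0,\cdot)<0$ in the gaps. This leaves $f$ unchanged near $0$. The new $\mathcal C^q$ family is indexed by one interval, its active indices at $0$ are interior, and its type there is at most $2n$.

**Theorem 3.** *In Examples 2 and 3, $\partial f$ is not proto-differentiable at $0$ for $v=0$.*

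**Proof.** Denote the function in Example 2 by $g$, so that
$$g(x)=\max_{0\le s\le1/e}\{xs-\gamma_*(s)s^2\}.$$
Along a sequence $t\searrow0$ with $\gamma_*(t)=\bar\gamma$, the quotients $\Delta_tg(\xi)$ converge locally uniformly to $\max\{\xi,0\}^2/(2\bar\gamma)$. This limit depends on $\bar\gamma$.

In Example 3, $f$ is convex and even in $x_1$. Maximizing first over $\tau_2$ gives
$$f(x_1,x_2)\ge f(0,x_2)=\tfrac14x_2^2+g(x_2)\quad\text{for }|x_2|\le1.$$
Along the same sequence, both epi-limits of $\Delta_tf$ at $(0,1)$ therefore equal $\frac12+1/(2\bar\gamma)$. Thus neither function is twice epi-differentiable, and [5] applies. □

## 3. Comparison with Earlier Work

The results of [2] have been extended by Mohammadi, Mordukhovich and Sarabi to weaker constraint qualifications [8] and to parabolically regular constraint systems [9]. In those settings, two derivatives of the inner mapping still suffice. Corollary 2 shows that for one-parameter families of type at most $n$, no order independent of the dimension can play this role.

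For infinite index sets, the classical positive results restrict the way $\varphi(\bar x,\cdot)$ touches its maximum. If all maximizers are strongly nondegenerate, then $f$ is locally a finite max of $\mathcal C^2$ functions (see Shapiro [10]), and [2] applies. Bonnans and Shapiro [11] treat manifolds of maximizers under quadratic growth.

For general compact index sets, Kawasaki [12] computed upper and lower second-order directional derivatives. Ioffe [13] gave a formula for the lower second epi-derivative of a composite function. Such formulas do not by themselves show that the upper and lower limits agree. Agreement is known for prox-regular functions definable in an o-minimal structure [14, Proposition 3.3], which covers analytic data. Theorem 1 assumes neither definability nor any order of contact. We know of no earlier result that gives a finite sufficient order of smoothness in this setting, or that shows the order must grow with $n$.

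Oscillation across scales is a familiar way to destroy second-order limits. Shapiro [15] used it to construct a planar convex set whose projection is not directionally differentiable. Akmal, Nam and Veerman [16] obtained such a set with $\mathcal C^{1,1}$ boundary. Example 2 is a variant of that idea, included only to show the role of (1.2). Those constructions place the oscillation at second order. In Example 1 it occurs at order $q+1$, and it reaches second order through the interaction of $n$ active indices.

Chains of inequalities that multiply exponents are also familiar, for example from Sturm's work on error bounds [17], where they produce singly exponential Hölder exponents. Here the chain must end exactly at the exponent $1$, so that $\prod_i(1-1/d_i)=\frac12$. The classical product identity for the Fermat numbers $3,5,17,257,\dots$ solves this equation with $d_n$ doubly exponential in $n$.

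Proposition 1 belongs to the circle of quantitative curve selection results; see Basu and Roy [18] for bounds in terms of total degree. The feature needed here is that $D$ is linear in each separate degree. Each contact point then at most squares $K$ in Step 2 of the proof of Theorem 1, just as each link squares $q_i$ in Example 1. This is why the two bounds agree in the leading term of $\log_2\log_2k(n)$. We have not determined the exact value of $k(n)$, or whether the $O(\log n)$ term in (1.3) can be replaced by $O(1)$.
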